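\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{A stable scaling and recovering algorithm for the $\varphi$-functions of matrices with moderate transient growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard rounding error bounds for scaling and squaring grow at least linearly with the norm of the matrix. We show that for triangular matrices this growth can be reduced to a squared logarithm, for the exponential and all the $\varphi$-functions at once. The algorithm is scaling and recovering with a recomputed diagonal, applied with the eigenvalues in a nested order and with step sizes that avoid resonance. For an $n\times n$ triangular $T$ in such an order and a fixed largest index, the absolute errors are at most the unit roundoff times a polynomial in $n$, $\log(2+\|T\|)$, and the hump $\max_{0\le t\le1}\|\e^{tT}\|$, whenever this quantity is at most one. We assume the standard model of floating-point arithmetic and accurate scalar exponentials, but no normality or eigenvalue separation. Relative bounds of the same form hold for $\varphi_j$, $j\ge2$, if the spectrum lies in $\re z\le1$, and for the exponential if the hump is measured after a shift by the spectral abscissa. Combined with a backward stable Schur decomposition, the algorithm is mixed forward--backward stable in these error measures for matrices with a moderate hump, with one backward error for all indices. For dissipative triangular matrices we prove a much smaller absolute bound that needs neither the ordering nor the special step sizes.
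\end{abstract}

\section{Introduction}
The matrix functions
\[
\varphi_0(A)=\e^A,\qquad
\varphi_j(A)=\sum_{k=0}^\infty\frac{A^k}{(k+j)!}
=\int_0^1\e^{tA}\frac{(1-t)^{j-1}}{(j-1)!}\dd t,\quad j\ge1,
\]
supply the coefficients of exponential integrators for $y'=Ay+g(t,y)$ \cite{hoos10}. These integrators are meant for stiff and oscillatory problems, in which $\|A\|$ is large. For a stable discretization, on the other hand, the \emph{hump}
\[
H(A)=\max_{0\le t\le1}\|\e^{tA}\|
\]
is of moderate size. Here and below $\|\cdot\|$ is the $2$-norm.

For dense matrices, $\varphi_0,\dots,\varphi_p$ are usually computed by scaling and recovering \cite{hls98}, \cite{skwr09}. One approximates them at $2^{-s}A$, where $2^s\approx\|A\|$, and doubles the argument $s$ times. Al-Mohy and Liu \cite{alli25} give an efficient algorithm of this kind and bound the backward error due to truncation. They leave its backward stability in floating-point arithmetic as an open problem. They also point out that errors are better controlled for triangular matrices, for which the diagonal of the exponential can be recomputed at each step as in \cite{alhi09}, and they suggest a preliminary Schur decomposition for this reason.

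The standard analysis does not capture such an effect. Its first-order bound for the error in $s$ squarings of $X$ is
\begin{equation}\label{eq:classical}
(2^s-1)\,nu\,\|X\|_1^2\|X^2\|_1\|X^4\|_1\cdots\|X^{2^{s-1}}\|_1 ,
\end{equation}
where $u$ is the unit roundoff \cite[sect.~10.3]{high08}. This is of order $u\|A\|$ even when there is no hump. An error of that size is enough for forward stability of the exponential at normal matrices. It need not, however, come from a small perturbation of $A$, still less from one perturbation shared by $p+1$ functions.

In this paper we remove the factor $2^s$ from the triangular part of the computation. Let $T$ be upper triangular, and let $\mu$ be the smallest modulus of its eigenvalues. We make two changes to the algorithm. The eigenvalues are ordered so that clusters are contiguous at every scale. The unit interval is split as $\tau+(1-\tau)$, with $\tau$ chosen so that no intermediate step size resonates with a difference of eigenvalues. The computed matrices $\Fh_j$ then satisfy
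\begin{equation}\label{eq:intro}
\|\Fh_0-\e^T\|\le\psi,\qquad
\|\Fh_j-\varphi_j(T)\|\le\frac{\psi}{1+\mu},\quad j=1\colon p,
\end{equation}
provided that
\[
\psi=C_p\,n^{10}(s+1)^2H(T)^7u\le1 .
\]
The constant $C_p$ depends only on $p$, and the norm of $T$ enters only through $s\approx\log_2(1+\|T\|_F)$. These are not first-order bounds, and $\|T\|$ may be far larger than $1/u$. For $j\ge2$ they give relative error bounds if the spectrum lies in $\re z\le1$. For a full matrix it follows that the outputs are close to $\varphi_j(A+\Delta A)$, where $\Delta A$ is the backward error of the Schur decomposition and so does not depend on $j$.

The result has three restrictions. It is useful only when the hump is moderate. It requires $2n(s+1)$ scalar exponentials to working accuracy, so their arguments must be formed in extended precision, although all matrix operations use working precision. Finally, we have not optimized the exponents, and \eqref{eq:intro} is a stability theorem rather than a practical error estimate. For dissipative $T$ we obtain the absolute bound $C_pn^3(s+1)u$ without either change to the algorithm.

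Section~\ref{sec:frame} sets up the recurrence and the error model, and section~\ref{sec:err} analyzes the propagation of rounding errors. Section~\ref{sec:par} explains how the ordering and $\tau$ are found. The algorithm and the main theorem are in section~\ref{sec:alg}, together with a discussion of earlier work. Section~\ref{sec:ex} shows by examples why each ingredient is needed, and section~\ref{sec:concl} concludes.

\section{Theoretical framework}\label{sec:frame}
We first express the computation, including its rounding errors, as repeated squaring of one triangular matrix. Absolute values and inequalities between matrices are entrywise, and $\rho$ is the spectral radius. We write $X[i\colon j]$ for the principal submatrix in rows and columns $i,\dots,j$. If $X$ is triangular then $f(X)[i\colon j]=f(X[i\colon j])$, so these submatrices inherit bounds on the powers or the exponentials of $X$.

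Let $T\in\C^{n\times n}$ be upper triangular with diagonal $\lambda_1,\dots,\lambda_n$, and let $p\ge1$. Put $E=[I\ 0\ \cdots\ 0]\in\C^{n\times np}$ and $J=J_p(0)\otimes I$, where $J_p(0)$ is the nilpotent Jordan block. For $\eta>0$ we have (see \cite[Thm.~2.1]{alli25})
\begin{equation}\label{eq:W}
W=\begin{bmatrix}T&\eta E\\0&J\end{bmatrix},\qquad
\e^{hW}=\begin{bmatrix}\varphi_0(hT)&\eta\,[\,h\varphi_1(hT)\ \cdots\ h^p\varphi_p(hT)\,]\\0&\e^{hJ}\end{bmatrix}.
\end{equation}
The weight $\eta$ is used only in the analysis. The first block row of $\e^{(a+b)W}=\e^{aW}\e^{bW}$ is the addition formula
\begin{equation}\label{eq:add}
\varphi_j((a+b)T)=\frac{1}{(a+b)^j}\Bigl(b^j\varphi_0(aT)\varphi_j(bT)+\sum_{l=1}^j\frac{a^lb^{j-l}}{(j-l)!}\varphi_l(aT)\Bigr),\quad j=0\colon p.
\end{equation}
The case $a=b$ is the usual double-argument formula. Throughout, the integer $s$ satisfies
\begin{equation}\label{eq:s}
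2^s\ge8(1+\|T\|_F).
\end{equation}
Algorithm~\ref{alg:basic} is the basic method.

\begin{algorithm}[ht]
\caption{Basic triangular algorithm for $F_j\approx\varphi_j(\sigma T)$, $j=0\colon p$, where $0<\sigma\le1$.}\label{alg:basic}
\begin{algorithmic}[1]
\State Let $h_k=2^{k-s}\sigma$, $k=0\colon s$. Let $q\ge p$ be minimal with $(q+1)!\ge1/u$.
\State Set $F_q=I/q!$ and $F_j=(h_0T)F_{j+1}+I/j!$ for $j=q-1\colon-1\colon0$.\label{line:start}
\State Overwrite the diagonal of $F_0$ by $\e^{h_0\lambda_i}$, $i=1\colon n$.
\For{$k=1\colon s$}
\State $F_j\gets2^{-j}\bigl(F_0F_j+\sum_{l=1}^jF_l/(j-l)!\bigr)$ for $j=p\colon-1\colon0$.\label{line:double}
\State Overwrite the diagonal of $F_0$ by $\e^{h_k\lambda_i}$, $i=1\colon n$.
\EndFor
\end{algorithmic}
\end{algorithm}

We use the standard model of floating-point arithmetic, without underflow or overflow, and conventional matrix multiplication \cite[Chaps.~2, 3]{high02}. The analysis needs only the following properties, in which $\eps_0=c(n+p)u\le1/4$ and $c\ge1$ is an absolute constant.
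\begin{itemize}
\item[(A1)] The starting values satisfy $|\Fh_j-\varphi_j(h_0T)|\le\eps_0(I-h_0|T|)^{-1}$, $j=0\colon p$.
\item[(A2)] The error in evaluating the right-hand side of \eqref{eq:add} is at most $\eps_0$ times the same expression with every matrix replaced by its absolute value.
\item[(A3)] Each scalar $\e^{h_k\lambda_i}$ is obtained with relative error at most $\eps_0$.
\end{itemize}
Property (A2) is the usual bound for inner products. Property (A3) is an assumption on the scalar routine, to which we return in section~\ref{sec:par}. To verify (A1), put $Z=h_0T$. Each step in line~\ref{line:start} commits an error of at most $\eps_1(|Z||\Fh_{j+1}|+I/j!)$, where $\eps_1=O(nu)\le1$ includes the rounding of $Z$. By induction, the rounding and truncation errors in $\Fh_j$ add up to at most
\[
\sum_{k=0}^{q-j}\frac{(1+\eps_1)^{k+1}-1}{(k+j)!}|Z|^k+\sum_{k>q-j}\frac{|Z|^k}{(k+j)!}\le(4\eps_1+u)(I-|Z|)^{-1},
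\]
because $(1+\eps_1)^{k+1}-1\le2^{k+1}\eps_1\le4\,k!\,\eps_1$. Any other starting procedure that satisfies (A1) may be used instead.

\begin{lemma}\label{lem:embed}
Let $\eps=4\eps_0$. Form $X_k$ from the expression \eqref{eq:W} for $\e^{h_kW}$ by inserting the matrices $\Fh_j$ computed at step $k$ of Algorithm~\ref{alg:basic}, while keeping the main diagonal exact. Then
\begin{equation}\label{eq:rec}
\begin{aligned}
X_0&=\e^{h_0W}+\Delta_0,& |\Delta_0|&\le\eps(I-h_0|W|)^{-1},\\
X_k&=X_{k-1}^2+\Delta_k,& |\Delta_k|&\le\eps|X_{k-1}|^2,\quad k=1\colon s,
\end{aligned}
\end{equation}
where every $\Delta_k$ is strictly upper triangular.
\end{lemma}
\begin{proof}
Errors occur only in the first block row and off the main diagonal. The first block row of $(I-h_0|W|)^{-1}$ is $(I-h_0|T|)^{-1}[\,I\ \ \eta h_0I\ \cdots\ \eta h_0^pI\,]$, so (A1) gives the bound on $\Delta_0$. Up to the scalar factors in \eqref{eq:W}, line~\ref{line:double} evaluates the first block row of $X_{k-1}^2$. By (A3) each of the two factors has entrywise relative errors of at most $\eps_0$. Hence (A2) gives $|\Delta_k|\le((1+\eps_0)^3-1)|X_{k-1}|^2\le\eps|X_{k-1}|^2$.
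\end{proof}

\section{Rounding error analysis}\label{sec:err}
In this section $W$ is any upper triangular matrix of order $N$, with diagonal $\lambda_1,\dots,\lambda_N$. We put $h_k=2^kh_0$ and suppose that \eqref{eq:rec} holds with strictly upper triangular $\Delta_k$. We fix a real shift $\omega$ and assume that
\begin{equation}\label{eq:standing}
\max_i\re\lambda_i<\omega,\qquad h_0\bigl\||W|\bigr\|\le\tfrac12,\qquad h_0|\omega|\le\tfrac12 .
\end{equation}
The matrices $Y_k=\e^{-\omega h_k}X_k$ and $G_k=\e^{-\omega h_k}\Delta_k$ satisfy
\begin{equation}\label{eq:Y}
Y_0=\e^{h_0(W-\omega I)}+G_0,\qquad Y_k=Y_{k-1}^2+G_k,\quad |G_k|\le\eps|Y_{k-1}|^2,\quad k=1\colon s.
\end{equation}
For $i<j$, let $r_{ij}$ and $c_{ij}$ be the norms of the vectors $(w_{i,i+1},\dots,w_{ij})$ and $(w_{ij},\dots,w_{j-1,j})$. Then
\begin{equation}\label{eq:G0}
|G_0|_{ij}\le2\eps\bigl(4h_0|w_{ij}|+8h_0^2r_{ij}c_{ij}\bigr).
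\end{equation}
To see this, let $B=(I-h_0|W|)^{-1}$, let $D$ be the diagonal part of $B$, and let $U$ be the strictly upper triangular part of $h_0|W|$. Then $B=D+DUD+DUBUD$, and $\|D\|$, $\|B\|$, and $\e^{-\omega h_0}$ are all at most $2$.

The idea of the analysis is a cancellation of two effects. An error in position $(i,j)$ is amplified strongly only if some eigenvalue at or before position $i$ is close to one at or after position $j$. In a nested order all the eigenvalues between them are then close as well, and this forces the error in position $(i,j)$ to be small to begin with.

\subsection{Norm bounds from the spectrum}
Write $P(Y)=\sup_{m\ge0}\|Y^m\|$. Resolvent estimates like the one in part (b) below are due to Davies and Simon \cite{dasi06} and Szehr \cite{szeh14}. We include a short proof of the versions that we need.

\begin{lemma}\label{lem:spec}
Let $G$ and $Y$ have order at most $N$.
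\begin{itemize}
\item[\rm(a)] If the eigenvalues of $G$ have negative real parts and $\|\e^{tG}\|\le M$ for all $t\ge0$, then
\[
\|G^{-1}\e^{tG}\|\le2\e NM\rho(G^{-1})\quad(t\ge0),\qquad \|G\|\le4\e NM\rho(G).
\]
\item[\rm(b)] If $Y$ has eigenvalues $\xi_l$ with $|\xi_l|<1$, $P(Y)\le M$, and $|\zeta|\ge1$, then
\[
\|(\zeta I-Y)^{-1}\|\le\frac{2\e NM}{\min_l|\zeta-\xi_l|},\qquad
\|\zeta I-Y\|\le4\e NM\max_l|\zeta-\xi_l|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
We first prove that, if the eigenvalues $g_l$ of $G$ have negative real parts and $B$ is any matrix, then
\begin{equation}\label{eq:claim}
\|(zI-G)^{-1}B\|\le\frac{K}{\re z}\ \text{ for }\re z>0
\quad\Longrightarrow\quad\|G^{-1}B\|\le2\e NK\rho(G^{-1}).
\end{equation}
Put $a=\min_l|g_l|/(2N)$, and let $g_l'=2a-\overline{g_l}$ be the reflection of $g_l$ in the line $\re z=a$. The function
\[
f(z)=(zI-G)^{-1}B\prod_l\frac{z-g_l}{z-g_l'}
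\]
is analytic for $\re z\le a$, vanishes at infinity, and has norm at most $K/a$ on that line. The maximum principle gives $\|f(0)\|\le K/a$. Since $|g_l'|\le|g_l|+2a\le(1+1/N)|g_l|$, we obtain $\|G^{-1}B\|\le\e K/a$, which is \eqref{eq:claim}.

In (a), the Laplace transform shows that the hypothesis of \eqref{eq:claim} holds with $B=\e^{tG}$ and $K=M$. This gives the first bound. For the second, note that
\[
(zI-G^{-1})^{-1}=z^{-1}I-z^{-2}(z^{-1}I-G)^{-1}
\]
has norm at most $(1+M)/\re z\le2M/\re z$, and apply \eqref{eq:claim} to $G^{-1}$ with $B=I$. Part (b) is (a) for $G=Y/\zeta-I$, which satisfies $\|\e^{tG}\|\le\e^{-t}\sum_mt^mM/m!=M$.
\end{proof}

\subsection{Perturbation of the powers of a triangular matrix}
For an upper triangular $Y$ with diagonal $\xi_1,\dots,\xi_N$ in the open unit disc, and for $i<j$, define
\[
\sigma_{ij}(Y)=\inf\bigl\{\max(|\zeta-\xi_a|,|\zeta-\xi_b|):\ |\zeta|\ge1,\ a\le i,\ b\ge j\bigr\}.
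\]
We will use Spijker's lemma \cite{spij91}: if $f$ is a quotient of polynomials of degree at most $N$ and has no pole on a circle $S$, then $\int_S|f'(\zeta)|\,|\mathrm{d}\zeta|\le2\pi N\max_S|f|$. The way it enters the next proof follows the proof of the Kreiss matrix theorem by LeVeque and Trefethen \cite{letr84}.

\begin{theorem}\label{thm:pert}
Let $Y\in\C^{N\times N}$ be upper triangular with $\rho(Y)<1$ and $P(Y)\le M$. Let $G$ be strictly upper triangular with $|g_{ij}|\le\beta\sigma_{ij}(Y)$. If $15N^4M\beta\le1$, then
\[
\|(Y+G)^m-Y^m\|\le15N^4M^2\beta\qquad\text{for all }m\ge0 .
\]
\end{theorem}
\begin{proof}
We use induction on $N$, the case $N=1$ being trivial. The hypotheses pass to the leading submatrices of order $N-1$, since deleting $\xi_N$ can only increase $\sigma_{ij}$. Hence $P((Y+G)[1\colon i])\le2M$ for all $i<N$.

For $|\zeta|>1$ let $R=(\zeta I-Y)^{-1}$ and $\widetilde R=(\zeta I-Y-G)^{-1}$. With $e_i$ denoting the unit vectors,
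\begin{equation}\label{eq:resid}
\widetilde R-R=\widetilde RGR=\sum_{i<j}g_{ij}\,(\widetilde Re_i)(e_j^TR).
\end{equation}
Apart from zeros, $\widetilde Re_i$ is a column of the resolvent of $(Y+G)[1\colon i]$, and $e_j^TR$ is a row of the resolvent of $Y[j\colon N]$. Put $a_i=\min_{a\le i}|\zeta-\xi_a|$ and $b_j=\min_{b\ge j}|\zeta-\xi_b|$. Lemma~\ref{lem:spec}(b) and the Neumann series give
\[
\|\widetilde Re_i\|\le2M\min\Bigl(\frac{2\e N}{a_i},\frac1{|\zeta|-1}\Bigr),\qquad
\|e_j^TR\|\le M\min\Bigl(\frac{2\e N}{b_j},\frac1{|\zeta|-1}\Bigr).
\]
By definition, $|g_{ij}|\le\beta\max(a_i,b_j)$. Use the first bound for the factor belonging to the larger of $a_i$ and $b_j$, and the second bound for the other factor. Each term of \eqref{eq:resid} then has norm at most $4\e NM^2\beta/(|\zeta|-1)$, so
\[
\|\widetilde R-R\|\le\frac{2\e N^3M^2\beta}{|\zeta|-1}.
\]

Let $x$ and $y$ be unit vectors and let $f(\zeta)=x^*(\widetilde R-R)y$. As $Y$ and $Y+G$ have the same characteristic polynomial, $f$ is a quotient of polynomials of degree at most $N$. On the circle $S$ given by $|\zeta|=1+1/(m+1)$,
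\[
x^*\bigl((Y+G)^m-Y^m\bigr)y=\frac1{2\pi\iu}\int_S\zeta^mf(\zeta)\dd\zeta
=-\frac{1}{2\pi\iu\,(m+1)}\int_S\zeta^{m+1}f'(\zeta)\dd\zeta .
\]
Here $|\zeta^{m+1}|\le\e$. By Spijker's lemma the modulus of this expression is at most $\e N\max_S|f|/(m+1)\le2\e^2N^4M^2\beta$, and $2\e^2<15$.
\end{proof}

\subsection{Nested orders and nonresonant steps}
The first notion in the following definition goes back to Buchanan's stability criterion for difference schemes \cite{buch63}, \cite{mosc65}.

\begin{definition}
Let $\Gamma\ge1$ and $0<\gamma\le1/2$. A sequence $\lambda_1,\dots,\lambda_N$ is \emph{$\Gamma$-nested} if
\[
|\lambda_i-\lambda_j|\le\Gamma|\lambda_a-\lambda_b|\qquad\text{whenever }a\le i\le j\le b .
\]
A step $h>0$ is \emph{$\gamma$-nonresonant} for the sequence if
\begin{equation}\label{eq:nonres}
|\e^{\iu\theta}-1|\ge\gamma\min(1,|\theta|)
\end{equation}
for each of the numbers $\theta=h\im(\lambda_a-\lambda_b)$.
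\end{definition}

For $i<j$ put
\[
\delta_{ij}=\max_{i\le l\le j}|\lambda_l-\omega-\iu\im\lambda_i| .
\]

\begin{lemma}\label{lem:sep}
Suppose that the diagonal of $W$ is $\Gamma$-nested and that $h$ is $\gamma$-nonresonant for it. If $Y$ is upper triangular with diagonal $\xi_l=\e^{h(\lambda_l-\omega)}$, then
\[
\min(1,h\delta_{ij})\le\frac{20\Gamma}{\gamma}\,\sigma_{ij}(Y).
\]
\end{lemma}
\begin{proof}
Fix $a\le i<j\le b$ and $|\zeta|\ge1$, and let $d=\max(|\zeta-\xi_a|,|\zeta-\xi_b|)$. Put $x_l=h(\omega-\re\lambda_l)>0$, $\theta=h\im(\lambda_a-\lambda_b)$, and $y=\max(x_a,x_b,|\theta|)$. For $l\in\{a,b\}$,
\[
d\ge1-|\xi_l|\ge\tfrac12\min(1,x_l),\qquad
\bigl|\zeta-\xi_l/|\xi_l|\bigr|\le d+(1-|\xi_l|)\le2d .
\]
The second inequality gives $|\e^{\iu\theta}-1|\le4d$. With the first and \eqref{eq:nonres}, we find $\min(1,y)\le4d/\gamma$.

Next, $h|\lambda_a-\lambda_b|\le|x_a-x_b|+|\theta|\le2y$. For $i\le l\le j$, nestedness therefore gives
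\[
h|\lambda_l-\omega-\iu\im\lambda_i|\le h|\lambda_l-\lambda_i|+x_i
\le h|\lambda_l-\lambda_i|+h|\lambda_i-\lambda_a|+x_a\le5\Gamma y .
\]
Thus $\min(1,h\delta_{ij})\le5\Gamma\min(1,y)\le20\Gamma d/\gamma$.
\end{proof}

We can now show that the errors of the individual squarings add up instead of doubling.

\begin{theorem}\label{thm:sq}
Assume \eqref{eq:rec} and \eqref{eq:standing}, and let $\|\e^{t(W-\omega I)}\|\le M$ for all $t\ge0$. Suppose that the diagonal of $W$ is $\Gamma$-nested and that $h_0,\dots,h_s$ are $\gamma$-nonresonant for it. There is an absolute constant $C$ such that, if
\[
\Theta:=C(s+1)N^5M^3\,\Gamma\eps/\gamma\le1,
\]
then $\|X_s-\e^{h_sW}\|\le\Theta M\e^{\omega h_s}$.
\end{theorem}
\begin{proof}
Let $\beta=1920\,\e NM^2\Gamma\eps/\gamma$, and define $C$ by $\Theta=60(s+1)N^4M\beta$. We prove by induction that, for $k=0\colon s$,
\begin{equation}\label{eq:ind}
\sup_{m\ge0}\bigl\|Y_k^m-\e^{mh_k(W-\omega I)}\bigr\|\le60(k+1)N^4M^2\beta .
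\end{equation}
The theorem is the case $k=s$, $m=1$. Note that \eqref{eq:ind} implies $P(Y_k)\le2M$. The main point at step $k$ is the bound
\begin{equation}\label{eq:local}
|G_k|_{ij}\le96\,\e NM^2\eps\min(1,h_k\delta_{ij}),\qquad i<j .
\end{equation}

Let $k=0$. Lemma~\ref{lem:spec}(a) shows that $W[i\colon j]-(\omega+\iu\im\lambda_i)I$ has norm at most $4\e NM\delta_{ij}$. This number therefore bounds $|w_{ij}|$ and $r_{ij}$. By \eqref{eq:standing} we have $h_0c_{ij}\le1/2$ and $h_0\delta_{ij}\le3/2$. Thus \eqref{eq:G0} gives $|G_0|_{ij}\le64\,\e NM\eps h_0\delta_{ij}$, and \eqref{eq:local} follows.

Let $k\ge1$, and write $Y=Y_{k-1}$, $h=h_{k-1}$, and $\zeta=\e^{\iu h\im\lambda_i}$. By induction, $P(Y)\le2M$. Since $|\e^z-1|\le\min(2,|z|)$ for $\re z\le0$, the eigenvalues of $Y[i\colon j]$ lie within $2\min(1,h\delta_{ij})$ of $\zeta$. By Lemma~\ref{lem:spec}(b),
\[
\|Y[i\colon j]-\zeta I\|\le16\,\e NM\min(1,h\delta_{ij}).
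\]
The Cauchy--Schwarz inequality gives
\[
(|Y|^2)_{ij}=|y_{ii}||y_{ij}|+\sum_{l=i+1}^j|y_{il}||y_{lj}|\le(1+2M)\,\|Y[i\colon j]-\zeta I\| .
\]
Together with \eqref{eq:Y}, these two estimates prove \eqref{eq:local}.

Now write $Y_k=V+G_k$, where $V=\e^{h_0(W-\omega I)}$ if $k=0$ and $V=Y_{k-1}^2$ otherwise. Then $P(V)\le2M$, and $V$ has diagonal $\e^{h_k(\lambda_l-\omega)}$. By \eqref{eq:local} and Lemma~\ref{lem:sep}, $|G_k|_{ij}\le\beta\sigma_{ij}(V)$. As $30N^4M\beta\le\Theta\le1$, Theorem~\ref{thm:pert} applies with $2M$ in place of $M$. It gives $\|Y_k^m-V^m\|\le60N^4M^2\beta$ for all $m$. For $k=0$ this is \eqref{eq:ind}. For $k\ge1$ we add the bound \eqref{eq:ind} for $Y_{k-1}^{2m}=V^m$.
\end{proof}

\subsection{Dissipative matrices}
For contractions a different argument gives a better bound, with no condition on the order or the steps. For $0<r\le1$ let $S_r(X)$ be the matrix with entries $r^{j-i}x_{ij}$. The map $S_r$ is a diagonal similarity with condition number at most $r^{-N}$.

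\begin{lemma}\label{lem:contr}
Let $Y\in\C^{N\times N}$ be upper triangular with $\|Y\|\le1$ and $\rho(Y)<1$, and put $d_i=(1-|y_{ii}|^2)^{1/2}$.
\begin{itemize}
\item[\rm(a)] For $i<j$ we have $(|Y|^2)_{ij}\le3d_id_j$.
\item[\rm(b)] Let $G$ be strictly upper triangular with $|g_{ij}|\le\beta d_id_j$, where $0<\kappa:=2N\beta<1$. Then $\|S_r(Y+G)\|\le1$ for $r=(1-\kappa)/(1+\kappa)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The $2\times2$ submatrix in rows and columns $i$ and $j$ is a contraction, so $|y_{ij}|\le d_id_j$. The off-diagonal parts of row $i$ and column $j$ have norms at most $d_i$ and $d_j$. Hence $(|Y|^2)_{ij}\le2|y_{ij}|+\sum_{i<l<j}|y_{il}||y_{lj}|\le3d_id_j$.

(b) The matrices with entries $\e^{\iu(j-i)\theta}y_{ij}$ are unitarily similar to $Y$. Their uniform average over $\theta$ is the diagonal part $\Lambda$ of $Y$, and their average against the Poisson kernel of radius $r$ is $S_r(Y)$. That kernel is at least $(1-r)/(1+r)=\kappa$, so $S_r(Y)=\kappa\Lambda+(1-\kappa)Y'$ with $\|Y'\|\le1$. It remains to show that $\Lambda+S_r(G)/\kappa$ is a contraction. This matrix equals $\Lambda+DKD$, where $D=\diag(d_i)$ and $|k_{ij}|\le1/(2N)$, so that $\|K\|\le1/2$. For unit vectors $x$ and $z$,
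\[
|x^*(\Lambda+DKD)z|\le\sum_i\Bigl(|y_{ii}|+\frac{d_i^2}2\Bigr)\frac{|x_i|^2+|z_i|^2}{2}\le1 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:diss}
Assume \eqref{eq:rec} and \eqref{eq:standing}, and let $2\omega I-W-W^*$ be positive semidefinite. If $800N^2(s+1)\eps\le1$, then
\[
\|X_s-\e^{h_sW}\|\le2400N^2(s+1)\eps\,\e^{\omega h_s}.
\]
\end{theorem}
\begin{proof}
Put $a_i=\omega-\re\lambda_i$ and $d_{i,k}=(1-\e^{-2h_ka_i})^{1/2}$, which increases with $k$. Let $\beta=1/(8N^2(s+1))$, and take $\kappa$ and $r$ as in Lemma~\ref{lem:contr}(b). Then $100\eps\le\beta$ and $r^{N(s+1)}\ge1-2\kappa N(s+1)=1/2$.

Consider any sequence $V_0=\e^{h_0(W-\omega I)}+B_0$, $V_k=V_{k-1}^2+B_k$, with strictly upper triangular $B_k$ satisfying $|B_k|_{ij}\le\beta d_{i,k}d_{j,k}$. The matrix $\e^{h_0(W-\omega I)}$ is a contraction, and
\[
S_r^{k+1}(V_k)=S_r\bigl(S_r^k(V_{k-1})^2+S_r^k(B_k)\bigr).
\]
Lemma~\ref{lem:contr}(b) and induction show that $\|S_r^{k+1}(V_k)\|\le1$. Undoing the similarity and using Lemma~\ref{lem:contr}(a), we obtain for $k\le s$
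\begin{equation}\label{eq:V}
\|V_k\|\le2,\qquad(|V_k|^2)_{ij}\le6d_{i,k}d_{j,k}\quad(i<j).
\end{equation}

We claim that $|G_k|_{ij}\le100\eps\,d_{i,k}d_{j,k}$. The positive semidefinite matrix $L=2\omega I-W-W^*$ has diagonal entries $2a_i$ and entries $-w_{ij}$ above the diagonal, and $h_0\|L\|\le2$. Hence $|w_{ij}|^2\le4a_ia_j$, $r_{ij}^2\le(L^2)_{ii}\le2a_i\|L\|$, and $c_{ij}^2\le2a_j\|L\|$. Now \eqref{eq:G0} gives $|G_0|_{ij}\le80\eps h_0(a_ia_j)^{1/2}$. Since $h_0a_i\le1$, we have $d_{i,0}^2\ge(1-\e^{-2})h_0a_i$, which proves the claim for $k=0$. If it holds up to $k-1$, then \eqref{eq:V} applies to $Y_{k-1}$, and \eqref{eq:Y} gives the claim for $k$.

Finally take $B_k=zG_k$ with $|z|\le z_0:=\beta/(100\eps)$. The matrix polynomial $V_s(z)-V_s(0)$ vanishes at $0$ and has norm at most $3$ on this disc. Since $z_0\ge1$, the Schwarz lemma gives
\[
\|Y_s-\e^{h_s(W-\omega I)}\|=\|V_s(1)-V_s(0)\|\le3/z_0 .\qedhere
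\]
\end{proof}

\section{Parameter selection and computational cost}\label{sec:par}
We return to the matrix $W$ of \eqref{eq:W}. Its diagonal is $\lambda_1,\dots,\lambda_n$ followed by zeros. The hypotheses of Theorem~\ref{thm:sq} on the order and the steps therefore need to be arranged only for the sequence $\lambda_1,\dots,\lambda_n,0$.

The order comes from Prim's minimum spanning tree algorithm \cite{prim57}; the link between such trees and single-linkage clusters is classical \cite{goro69}. Set $z_1=0$. For $k=2\colon n+1$, let $z_k$ be an eigenvalue not yet listed, counting multiplicities, whose distance $\ell_k$ to $\{z_1,\dots,z_{k-1}\}$ is least.

\begin{lemma}\label{lem:prim}
The sequence $z_1,\dots,z_{n+1}$ is $n$-nested. So is its reversal, which ends with $0$.
\end{lemma}
\begin{proof}
Let $a<b$ and $d=|z_a-z_b|$. For $a<k\le b$ we have $\ell_k\le d$, because $z_b$ was a candidate at step $k$. Put $\ell_1=\infty$, and let $m$ be the largest index with $m\le a$ and $\ell_m>d$. Every $z_k$ with $k\ge m$ is at distance more than $d$ from $\{z_1,\dots,z_{m-1}\}$. Thus each $z_k$ with $m<k\le b$ is within $d$ of one of $z_m,\dots,z_{k-1}$. The points $z_m,\dots,z_b$ are therefore joined by a tree with at most $n$ edges of length at most $d$, and their diameter is at most $nd$. Nestedness is invariant under reversal.
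\end{proof}

If the distances are computed only to within a factor $\sqrt2$, the same proof gives a $2n$-nested order. Rounding errors in this step are therefore harmless.

\begin{lemma}\label{lem:tau}
Let $\tau$ be uniformly distributed on $[1/3,2/3]$ and let $0<\gamma\le1/2$. With probability at least $1-3n(n+1)(s+1)\gamma$, all the steps
\begin{equation}\label{eq:steps}
2^{-k}\tau,\quad2^{-k}(1-\tau),\qquad k=0\colon s,
\end{equation}
are $\gamma$-nonresonant for $\lambda_1,\dots,\lambda_n,0$.
\end{lemma}
\begin{proof}
There are $n(n+1)(s+1)$ conditions \eqref{eq:nonres}. In each of them $\theta=\sigma y$, with $y$ fixed and $\sigma$ uniform on $[1/3,2/3]$. Since $|\e^{\iu\theta}-1|\ge(2/\pi)\dist(\theta,2\pi\mathbb{Z})$, failure requires both $|\theta|>\pi$ and $\dist(\theta,2\pi\mathbb{Z})<\pi\gamma/2$. The first is possible only if the range of $\theta$ has length $\ell=|y|/3>\pi/2$. The second then has probability at most $\pi\gamma(\ell/(2\pi)+1)/\ell\le3\gamma$.
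\end{proof}

We take
\begin{equation}\label{eq:gamma}
\gamma=\frac1{6n(n+1)(s+1)} .
\end{equation}
A candidate $\tau$ can be tested with $O(n^2(s+1))$ scalar operations, and on average at most two candidates are needed. The random choice thus affects the running time but not the validity of the error bounds.

A finite number of bits of $\tau$ suffices. Changing $\tau$ by at most $2^{-s}\gamma$ changes each $\theta$ by at most $\gamma/4$, by \eqref{eq:s}. As \eqref{eq:nonres} is automatic for $|\theta|\le\pi$, the steps remain $\gamma/2$-nonresonant. To meet (A3), the $2n(s+1)$ products $h_k\lambda_i$ should be formed and reduced with $O(s+\log(n/u))$ bits. These scalar phases, which also serve for the resonance test, are the only quantities that need more than working precision.

Two runs of Algorithm~\ref{alg:basic} and one use of \eqref{eq:add} take at most $2q+(2s+1)(p+1)$ products of triangular matrices, each costing about one sixth of a full product. In IEEE double precision, $q=\max(p,18)$. Finding the order takes $O(n^2)$ operations, and reordering a Schur form takes $O(n^3)$.

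\section{Proposed and existing algorithms}\label{sec:alg}
\subsection{The new algorithm}
Algorithm~\ref{alg:main} combines the preceding steps. Our main theorem concerns its triangular part.

\begin{algorithm}[ht]
\caption{Ordered and detuned scaling and recovering for $\varphi_0(A),\dots,\varphi_p(A)$.}\label{alg:main}
\begin{algorithmic}[1]
\State Compute a complex Schur decomposition $A=QTQ^*$.
\State Reorder it so that the diagonal of $T$ is $z_{n+1},\dots,z_2$ from Lemma~\ref{lem:prim}.
\State Choose $s$ by \eqref{eq:s} and $\gamma$ by \eqref{eq:gamma}.
\State Draw $\tau\in[1/3,2/3]$ until the steps \eqref{eq:steps} are $\gamma$-nonresonant.
\State Run Algorithm~\ref{alg:basic} with $\sigma=\tau$ and with $\sigma=1-\tau$.\label{line:two}
\State Obtain $F_0,\dots,F_p$ from \eqref{eq:add} with $a=\tau$ and $b=1-\tau$.\label{line:join}
\State Return $QF_jQ^*$, $j=0\colon p$.
\end{algorithmic}
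\end{algorithm}

\begin{theorem}\label{thm:main}
Let $T\in\C^{n\times n}$ be upper triangular, with $\mu=\min_i|\lambda_i|$ and $\alpha=\max_i\re\lambda_i$. Suppose that $\lambda_1,\dots,\lambda_n,0$ is $2n$-nested, that $s$ satisfies \eqref{eq:s}, and that the steps \eqref{eq:steps} are $\gamma$-nonresonant for this sequence. Let $\Fh_j$ be computed by lines~\ref{line:two} and~\ref{line:join} of Algorithm~\ref{alg:main} under {\rm(A1)--(A3)}. There are constants $C_p$ and $C_p'$, depending only on $p$, such that the following hold with
\[
\psi(H)=C_p\,n^8(s+1)H^7u/\gamma .
\]
\begin{itemize}
\item[\rm(a)] If $\psi(H(T))\le1$, then
\[
\|\Fh_0-\e^T\|\le\psi(H(T)),\qquad
\|\Fh_j-\varphi_j(T)\|\le\frac{\psi(H(T))}{1+\mu},\quad j=1\colon p .
\]
\item[\rm(b)] If $\psi(H(T))\le1$ and $\alpha\le1$, then
\[
\|\Fh_j-\varphi_j(T)\|\le C_p'\,\psi(H(T))\,\|\varphi_j(T)\|,\quad j=2\colon p .
\]
\item[\rm(c)] If $\psi(H(T-\alpha I))\le1$, then $\|\Fh_0-\e^T\|\le\psi(H(T-\alpha I))\,\|\e^T\|$.
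\end{itemize}
\end{theorem}
\begin{proof}
(a) Write $H=H(T)$ and choose
\[
\omega=2+\log H,\qquad d=\min_i|\lambda_i-\omega|,\qquad\eta=d/n .
\]
We have $\|\e^{tT}\|\le H^{t+1}$ for $t\ge0$. Hence $\alpha\le\log H$, $d\ge2$, and $G=T-\omega I$ satisfies $\|\e^{tG}\|\le H$. Also $\log H\le\|T\|$, so $\omega\le2+\|T\|$ and $\eta\le2+2\|T\|$. It follows that $\bigl\||W|\bigr\|\le\|T\|_F+\max(\eta,1)\le2+3\|T\|_F$. Thus \eqref{eq:s} implies \eqref{eq:standing}.

We next bound $\e^{t(W-\omega I)}$. Let $K=J-\omega I$, for which $\|K\|\le\omega+1$ and $\|\e^{tK}\|\le\e^{-(\omega-1)t}$. By Lemma~\ref{lem:spec}(a), the matrix $B(t)=G^{-1}\e^{tG}$ has norm at most $2\e nH/d=2\e H/\eta$. Integration by parts expresses the $(1,2)$ block of $\e^{t(W-\omega I)}$ as
\[
\eta\int_0^t\e^{(t-r)G}E\,\e^{rK}\dd r
=\eta\Bigl(B(t)E-B(0)E\,\e^{tK}+\int_0^tB(t-r)EK\e^{rK}\dd r\Bigr).
\]
Its norm is at most $2\e H(2+(\omega+1)/(\omega-1))\le10\,\e H$. Therefore $\|\e^{t(W-\omega I)}\|\le M:=29H$ for all $t\ge0$.

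By Lemma~\ref{lem:embed}, Theorem~\ref{thm:sq} applies to both runs in line~\ref{line:two}, with $N=n(p+1)$ and $\Gamma=2n$. Here $\Theta$ is at most a constant depending on $p$ times $n^7(s+1)H^3u/\gamma$, so $\Theta\le1$ if $C_p$ is large enough. The final matrices $X'$ and $X''$ of the two runs satisfy
\[
\|X'-\e^{\tau W}\|\le\Theta M\e^{\omega\tau},\qquad
\|X''-\e^{(1-\tau)W}\|\le\Theta M\e^{\omega(1-\tau)},
\]
and consequently $\|X'X''-\e^W\|\le3\Theta M^2\e^\omega$. As in Lemma~\ref{lem:embed}, the matrix $[\,\Fh_0\ \ \eta\Fh_1\ \cdots\ \eta\Fh_p\,]$ is the first block row of $X'X''+\Delta$ with $|\Delta|\le\eps|X'||X''|$. Thus $\|\Delta\|\le4N\eps M^2\e^\omega\le\Theta M^2\e^\omega$, and
\begin{equation}\label{eq:final}
\|\Fh_0-\e^T\|\le4\Theta M^2\e^\omega,\qquad
\|\Fh_j-\varphi_j(T)\|\le4\Theta M^2\e^\omega/\eta,\quad j\ge1 .
\end{equation}
Finally, $\e^\omega=\e^2H$ and $1+\mu\le1+\omega+d\le d(3+\omega)/2\le3Hd$, so $1/\eta\le3nH/(1+\mu)$. This proves (a).

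(b) Since $\|\varphi_j(T)\|\ge|\varphi_j(\lambda_i)|$ for every $i$, it suffices to show that $(1+|z|)|\varphi_j(z)|$ is bounded away from zero on $\re z\le1$ for each $j\ge2$. Put $z=1+w$ and $g(t)=\e^t(1-t)^{j-1}$. Then $g(0)=1$, $g(1)=0$, and $g'<0$ on $(0,1)$. Integration by parts gives
\[
(j-1)!\,w\,\varphi_j(z)=\int_0^1(\e^{tw}-1)\,|g'(t)|\dd t .
\]
The right-hand side has negative real part if $\re w\le0$ and $w\ne0$. Also $\varphi_j(1)>0$, so $\varphi_j$ has no zero in the half-plane. The recurrence $z\varphi_l(z)=\varphi_{l-1}(z)-1/(l-1)!$ and the bound $|\varphi_0(z)|\le\e$ show that $z\varphi_j(z)\to-1/(j-1)!$ as $|z|\to\infty$ there. The claim follows by compactness.

(c) The computation of $\Fh_0$ satisfies \eqref{eq:rec} with $W=T$. Take $M=H(T-\alpha I)$ and $\omega=\alpha+1+\log M$. Then $\|\e^{t(T-\omega I)}\|\le M$ and $|\omega|\le1+3\|T\|$, so \eqref{eq:standing} holds. The argument for the first bound in \eqref{eq:final} applies unchanged, and now $\e^\omega=\e M\rho(\e^T)\le\e M\|\e^T\|$.
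\end{proof}

With the choice \eqref{eq:gamma}, part (a) is \eqref{eq:intro}. The index $j=1$ is absent from (b) because $\varphi_1$ has zeros on the imaginary axis. However, the identity $\varphi_1(z)-z\varphi_2(z)=1$ gives
\[
\frac1{1+\mu}\le\max\bigl(\|\varphi_1(T)\|,\|\varphi_2(T)\|\bigr)
\]
for every $T$. So (a) bounds the errors for all $j\ge1$ relative to the larger of these two norms, wherever the spectrum lies.

For a full matrix we assume that the computed, reordered Schur factors $\widehat Q$ and $T$ satisfy
\begin{equation}\label{eq:schur}
A+\Delta A=QTQ^*,\qquad\|\Delta A\|\le c_nu\|A\|,\qquad\|\widehat Q-Q\|\le c_nu,
\end{equation}
with $Q$ unitary and $c_n$ polynomial in $n$. This is the standard error bound for the QR algorithm, once it has converged, followed by swaps of adjacent diagonal entries \cite[sects.~7.5, 7.6]{gova13}. A swap can be implemented so that the two entries are interchanged exactly.

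\begin{corollary}\label{cor:back}
Assume \eqref{eq:schur} and {\rm(A1)--(A3)}, and put $\widetilde A=A+\Delta A$. There is a polynomial $c_n'$ in $n$ such that, if $c_n'u\le1$, the outputs of Algorithm~\ref{alg:main} are
\[
\varphi_j(A+\Delta A)+\Delta F_j,\qquad\|\Delta F_j\|\le2b_j+c_n'u\|\varphi_j(\widetilde A)\|,\quad j=0\colon p .
\]
Here $b_j$ is any of the bounds of Theorem~\ref{thm:main}{\rm(a)--(c)} for the index $j$ whose hypothesis holds, with $\widetilde A$ in place of $T$. If $2\|\Delta A\|H(A)\le1$, then $H(\widetilde A)\le2H(A)$.
\end{corollary}
\begin{proof}
The quantities in those bounds are unitarily invariant. By \eqref{eq:schur} and the error bound for matrix products, the $j$th output differs from $Q\Fh_jQ^*$ by at most $c_n'u\|\Fh_j\|\le c_n'u(\|\varphi_j(\widetilde A)\|+b_j)$. Moreover, $Q\Fh_jQ^*$ is within $b_j$ of $\varphi_j(\widetilde A)$. For the last statement, variation of constants gives $H(\widetilde A)\le H(A)+H(A)\|\Delta A\|H(\widetilde A)$.
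\end{proof}

For dissipative matrices the basic algorithm already gives small absolute errors.

\begin{corollary}\label{cor:diss}
Let $T$ be upper triangular, with its eigenvalues in any order, and let $\omega_0=\max(0,\lambda_{\max}((T+T^*)/2))$. Assume \eqref{eq:s} and {\rm(A1)--(A3)}. There is a constant $C_p$ such that, if $C_pn^3(s+1)u\le1$, then Algorithm~\ref{alg:basic} with $\sigma=1$ gives
\[
\|\Fh_j-\varphi_j(T)\|\le C_p\,n^3(s+1)\,\e^{\omega_0}u,\qquad j=0\colon p .
\]
\end{corollary}
\begin{proof}
Take $\eta=1$ and $\omega=\omega_0+1\le\|T\|+1$. The matrix $W$ differs from $\diag(T,0)$ by a block shift of norm $1$. So $2\omega I-W-W^*$ is positive semidefinite, and \eqref{eq:s} implies \eqref{eq:standing}. Apply Lemma~\ref{lem:embed} and Theorem~\ref{thm:diss}, and add the error in the diagonal of $\Fh_0$, which is at most $\eps_0\e^{\omega_0}$.
\end{proof}

If $A+A^*$ is negative semidefinite and \eqref{eq:schur} holds, then $\omega_0\le\|\Delta A\|$. The proof of Corollary~\ref{cor:back} then applies to a Schur decomposition followed by Algorithm~\ref{alg:basic}, with this absolute bound as $b_j$. Here the steps are powers of two, so the arguments $h_k\lambda_i$ are exact in working precision.

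\subsection{Existing algorithms}
The algorithms of Hochbruck, Lubich, and Selhofer \cite{hls98}, Skaflestad and Wright \cite{skwr09}, and Al-Mohy and Liu \cite{alli25} use the steps $2^{-k}$ and do not order the eigenvalues. The same is true of Al-Mohy's algorithm for block triangular matrices \cite{almo24}, which switches to Schur form when $s$ is large. The backward error analyses in \cite{almo24}, \cite{alhi09}, and \cite{alli25} concern truncation and assume exact arithmetic. Rounding errors in the squaring phase are studied in \cite{acf96}, \cite[sect.~10.3]{high08}, and \cite{mova03}. The resulting bounds, such as \eqref{eq:classical}, give forward stability for special classes, in particular for normal matrices.

Recomputing the diagonal is an existing device. It appears in the work of McCurdy, Ng, and Parlett on divided differences of the exponential \cite{mnp84}. Al-Mohy and Higham \cite{alhi09} use it for triangular matrices and also recompute the first superdiagonal. Kenney and Laub \cite{kela98} exponentiate diagonal blocks separately for a similar purpose. Corollary~\ref{cor:diss} quantifies the benefit for dissipative matrices. It concerns the recovering phase of \cite{alli25} with the diagonal recomputed, and does not cover the Pad\'e start or the smaller scaling parameter used there.

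The Schur--Parlett algorithms \cite{dahi03}, \cite{hili21} also make clusters of eigenvalues contiguous, at one fixed tolerance. They then solve Sylvester equations between the clusters, and these can be ill conditioned. Algorithm~\ref{alg:main} uses the clustering at all scales and solves no such equations. We know of no earlier rounding error bound, for the exponential or the $\varphi$-functions of general suitably ordered triangular matrices, that is polynomial in the order and the hump and only polylogarithmic in the norm.

\section{Examples}\label{sec:ex}
Theorem~\ref{thm:main} fails in our error model if any one of its three ingredients is omitted. The examples exhibit errors that the model permits; we report no floating-point experiments. In each of them $\nu>0$ is large and the hump is at most $5$.

\subsection{The order}
Let
\[
T=\nu\begin{bmatrix}0&1&-\iu\\0&\iu&1\\0&0&0\end{bmatrix},\qquad K=e_1e_3^T .
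\]
The diagonal is not $\Gamma$-nested for any $\Gamma$. Since $T^2=\iu\nu T$ and $\|T\|=2\nu$, we have $\e^{tT}=I+(\e^{\iu\nu t}-1)T/(\iu\nu)$ and $H(T)\le5$. Also $TK=KT=K^2=0$, so
\[
\e^{h(T+u\nu K)}=\e^{hT}+hu\nu K .
\]
The starting error $h_0u\nu K$ is allowed by (A1). If it occurs in both runs and all later operations are exact, then $\|\Fh_0-\e^T\|=u\nu$ for every $\tau$. The same change results from a relative perturbation of size $u$ in $t_{13}$. In this order, therefore, the off-diagonal entries do not determine $\e^T$ accurately.

\subsection{The steps}
Run Algorithm~\ref{alg:basic} with $\sigma=1$, $n=1$, $p=2$, and $T=\iu\nu$, where $\nu=2^{k+1}\pi$ and $k\ge1$. One step evaluates
\[
\varphi_1(2\pi\iu)=\tfrac12\bigl(\e^{\pi\iu}\varphi_1(\pi\iu)+\varphi_1(\pi\iu)\bigr)=0 .
\]
As $|\varphi_1(\pi\iu)|=2/\pi$, (A2) allows the result $u/2$. Suppose that everything else is exact. In the remaining $k$ steps $F_0=1$, so $F_1$ stays equal to $u/2$, and the error $x$ in $F_2$ obeys $x\gets x/2+u/8$. Since $|\varphi_2(\iu\nu)|=1/\nu$, the final relative error is at least $u\nu/8$. Yet $z\varphi_2'(z)=\varphi_1(z)-2\varphi_2(z)$, so the relative condition number is $2$. In particular, the absolute bound of Corollary~\ref{cor:diss} cannot be replaced by a relative one.

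\subsection{The diagonal}
Take $n=1$ and $T=\iu\nu$, and suppose that the diagonal is not recomputed. A relative error $u$ in the starting value of $F_0$ grows to $(1+u)^{2^s}-1\ge8u\nu$, whatever the steps are.

\section{Conclusions}\label{sec:concl}
For a triangular matrix in nested order, scaling and recovering with a recomputed diagonal and nonresonant steps accumulates rounding errors additively. The resulting bounds are polynomial in the order and the hump, and depend on the norm only through its logarithm. When the hump is moderate, the only error of order $u\|A\|$ in the whole computation is the backward error of the Schur decomposition, and all the $\varphi$-functions share it. This gives a positive answer to the stability question of \cite{alli25} for a modified algorithm, in the mixed forward--backward sense of Corollary~\ref{cor:back}.

Several questions remain. The exponents in Theorem~\ref{thm:main} are unlikely to be sharp. A nested order may separate complex conjugate eigenvalues, so the analysis does not extend directly to the real Schur form. Finally, our bounds are uninformative when the hump is large, and we do not prove mixed stability in that case.

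\end{document}
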